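# HOW MANY STANDARD INTERACTIONS IS A TARGETED INTERVENTION WORTH?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We bound what any agent can gain from targeted interventions in the causal contextual bandits of Subramanian & Ravindran (2022). We consider binary contexts and rewards on a known graph. We assume that unknown context probabilities are bounded away from 0 and 1, and that no row of an unknown table is rare. The targeted subpopulations can still be exponentially rare.

Once the budget is at least logarithmic, every agent can be imitated by a computationally unbounded agent that never targets. A target of probability $\pi$ costs $O(\log(2/\pi))$ standard interactions, up to logarithms in the budget and accuracy, whereas waiting for it costs $1/\pi$. With $n$ unknown context tables the cost is also $O(n)$. An example with some known tables attains both bounds, the first up to those logarithms. In it, targeting lowers the minimax regret by a factor $\Omega(\sqrt n)$. On bounded-degree two-layer networks, the worst-case cost jumps from polylogarithmic to linear in $n$ at the uniqueness threshold of the Ising model.

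## 1 INTRODUCTION

A contextual bandit agent usually experiments on whichever user arrives next. Subramanian & Ravindran (2022) gave the agent a second option, the *targeted intervention*. The agent names values for the main context variables and experiments on a random user who has those values. It also knows a causal graph, and during training it sees auxiliary context variables.

Their experiments favor targeting, but their regret bound counts only the samples from standard rounds. This leaves open how far any better algorithm or analysis could go by using the targeted rounds. The obvious limit comes from waiting: a subpopulation of probability $\pi$ turns up once in $1/\pi$ standard rounds. With many context variables, $1/\pi$ is exponentially large.

**A motivating example** Each user has $n$ independent, slightly biased binary attributes. The better of two campaigns depends on the sign of the total bias. The only main context is a flag saying that all the attributes agree. A random user reveals the total bias with noise of order $\sqrt n$. A flagged user reveals a single bit, but its log-odds is the *sum* of the $n$ individual log-odds, and its noise is of order 1. One flagged user is therefore worth about $n$ random users, even though every random user displays every attribute. The flag has probability about $2^{-n}$, so one might hope for much larger gains in other networks. We show that under our assumptions there are none.

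**Our framework** We define an *exchange rate*. It is the number of standard rounds, per round of an arbitrary agent, needed to reproduce the distribution of that agent's final policy. An upper bound on this rate turns every regret lower bound for standard agents into one for agents that target. This holds for any prior knowledge about the environment, including constraints that tie different tables together.

### 1.1 CONTRIBUTIONS

All results use the assumptions of Section 2.1, whose constants are suppressed here. The upper bounds need a budget that is at least logarithmic.

- On every graph, the exchange rate is $O(n)$. It is also $O(\log(2/\pi))$ up to logarithms in the budget and accuracy. It is $O(1)$ when the main contexts are ancestral (Sec. 3.2).
- We bound the rate from both sides by an eigenvalue, the *susceptibility*. The upper bound loses logarithms and takes a supremum over nearby tables. The lower bound is for large budgets and families with interior points (Sec. 3.2).
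- We give an example, with known reward and flag tables, in which standard agents need $\Omega(n)$ times as many rounds to match the regret of an agent that targets (Sec. 4.1).
- For bounded-degree two-layer networks, we find the exact threshold between polylogarithmic and linear worst-case rates (Sec. 4.2).

### 1.2 RELATED WORK

Two recent papers quantify the gain from choosing contexts. For $k$ unstructured contexts, Shahverdikondori et al. (2026) show that the largest gain in simple regret is $\Theta(k^{1/4})$. For rewards linear in $d$ features, Brunskill et al. (2026) improve on the minimax rate by up to $\sqrt d$. In both, the gain comes from sampling rewards at rare contexts, which corresponds to the factor $1/q$ in our bounds. Neither model has auxiliary variables. The gain studied here comes from the dependence that conditioning creates among such variables, and it persists when $q=1$.

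Our exchange rate is a form of the deficiency of Le Cam (1964). Sampling from a function of unknown coin biases is the Bernoulli factory problem (Keane & O'Brien, 1994). Morina et al. (2022) solve it for rational functions by coupling from the past, and Paes Leme & Niazadeh (2026) give polynomial-cost factories that match prescribed marginals. We know of no earlier bounds of our kind for the conditional distributions of a general Bayesian network.

Several of our tools are borrowed. Planting the current state among fresh samples is the device behind particle Gibbs (Andrieu et al., 2010). Our $O(n)$ bound combines a minorization like that of Lindsten et al. (2015) with the couplers of Propp & Wilson (1996) and Murdoch & Green (1998). Susceptibility is a version of spectral independence (Anari et al., 2020), and our entropy argument follows the localization method of Chen & Eldan (2022). The recursion in Appendix B.3 is the vertex splitting of Weitz (2006), phrased through coupling independence (Chen & Zhang, 2023).

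The motivating example is a classical analogue of Heisenberg scaling in quantum metrology (Giovannetti et al., 2006). Blanca et al. (2023) find a computational transition at the uniqueness threshold for testing with conditional oracles. Our transition concerns sample size.

## 2 FORMALISM

A known directed acyclic graph contains an action $X$, a reward $Y$, the edge $X\to Y$, and context variables $\mathcal C=\mathcal C^{tar}\cup\mathcal C^{other}$ (main and auxiliary). No context variable descends from $X$. The action takes finitely many values, at least two, and all other variables are binary. We write $z$ for an assignment to $\mathcal C$ and $c$ for an assignment to $\mathcal C^{tar}$. Each training round is of one of two kinds.

- *(Standard)* The environment draws $z$. The agent sees $c$, picks $x$, and then sees $z$ and the reward.
- *(Targeted)* The agent picks $x$ and $c$. The environment draws $z$ conditionally on $c$, and the agent sees $z$ and the reward.

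Targets come from a fixed set of *permitted* contexts, by default all those of positive probability. A *standard agent* never targets. After training, the agent outputs a policy $\phi$, whose regret is

$$\mathrm{Regret}(\phi)=\sum_c\mathbb P(c)\Big(\max_x\mathbb E[Y\mid do(x),c]-\mathbb E[Y\mid do(\phi(c)),c]\Big).$$

A set $\mathcal U\subseteq\mathcal C$ of $n\ge1$ variables has unknown conditional probability distributions (CPDs). The other context CPDs are known and arbitrary. The original setting is $\mathcal U=\mathcal C$.

Table 1: Notation

| Symbol | Meaning |
|---|---|
| $r=(V,\mathbf{pa})$ | a *row*: a variable $V\in\mathcal U$ and an assignment to its parents |
| $D$ | number of rows |
| $p_r$ | $\mathbb P(V=1\mid\mathbf{pa})$; we call row $r$ a *coin* of bias $p_r$ |
| $\mathbb P_p$ | law of $z$ when the vector of biases is $p$ |
| $I_r(z)$ | 1 if row $r$ is *active*, meaning that $z$ assigns $\mathbf{pa}$ to the parents of $V$; otherwise 0 |
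| $S^p_r(z)$ | the *score* $I_r(z)(z_V-p_r)$ |
| $\mu_p$ | $\mathbb P_p(\cdot\mid c)$, for the target $c$ under discussion |
| TV, KL | total variation distance and relative entropy |

A *family* $\mathcal F$ is any set of environments sharing the graph and the known CPDs. Agents may depend on $\mathcal F$. Let $R^{tar}_T$ and $R^{std}_T$ be the minimax expected regrets over $\mathcal F$, with at most $T$ rounds, of arbitrary agents and of standard agents.

Let $T'$ be the least budget with the following property. For every $T$-round agent there is a $T'$-round standard agent such that, in every member of $\mathcal F$, the laws of their policies are within TV distance $\delta$. The **exchange rate** is $\mathrm{Rate}(T,\delta)=T'/T$. Regret lies in $[0,1]$, so

$$R^{tar}_T\ \ge\ R^{std}_{T\cdot\mathrm{Rate}(T,\delta)}-\delta. \tag{1}$$

### 2.1 ASSUMPTIONS

Fix $\gamma\in(0,1/2]$ and $q\in(0,1]$. Every member of $\mathcal F$ satisfies the following.

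- **(R1)** Every $p_r$ lies in $[\gamma,1-\gamma]$.
- **(R2)** Every row is active with probability at least $q$. Every assignment to the context parents of $Y$ also has probability at least $q$, unless all members share one reward CPD.

For example, suppose all context CPDs have entries in $[\gamma,1-\gamma]$ and all in-degrees are at most $d$. Then $q=\gamma^d$ works, however large the graph is.

We do not impose assumption (A1) of Subramanian & Ravindran (2022), which forbids an auxiliary variable to confound a main context and the reward. As a sufficient condition for (A1), they note that $\mathcal C^{tar}$ may be *ancestral*, that is, closed under taking ancestors.

## 3 SOLUTION APPROACH

### 3.1 ALGORITHM (PLANT)

Standard rounds supply flips of every coin. The task is to turn a few flips into a draw from $\mu_p$. By (R1), the support $\Omega_c$ of $\mu_p$ is the same in all members. Our simulators run the following Markov chain on it.

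---

**Algorithm 1:** One step of PLANT

**Data:** target $c$, state $z\in\Omega_c$, batch size $m$.

1. Flip every coin $m$ times.
2. For each row $r=(V,\mathbf{pa})$ active in $z$, overwrite its first flip with $z_V$.
3. Let $\hat p_r$ be the fraction of ones in row $r$.

**Result:** a new state drawn from $\mu_{\hat p}$.

---

**Intuition behind the algorithm** Without line 2, we would be sampling from an estimated network, and the result would be biased. Line 2 makes the true law $\mu_p$ exactly stationary for every $m$. The chain mixes once the batch is large enough to hide the planted state. This can happen long before $\hat p$ is a good estimate of the whole network.

**Definition of the susceptibility** Let

$$\kappa(p)=\max_{c\text{ permitted}}\lambda_{\max}\big(\mathrm{Cov}_{\mathbb P_p(\cdot\mid c)}(S^p)\big).$$

This is the largest Fisher information that the contexts of one targeted round carry about a unit direction in the log-odds. Let $\kappa_\epsilon$ be the supremum of $\kappa(p')$ over all $p'$ within $\ell_\infty$ distance $\epsilon$ of a member of $\mathcal F$.

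### 3.2 BOUNDS ON THE EXCHANGE RATE

**Theorem 3.1.** *Assume (R1) and (R2). Let $0<\delta\le1/2$ and $T\ge\ln(D/\delta)$. Then $\mathrm{Rate}(T,\delta)$ is*

*(a) $O(1/q)$, if $\mathcal C^{tar}$ is ancestral;*

*(b) $O\big(\frac1{\gamma q}\ln\frac T\delta\,\ln\frac T{\pi\delta}\big)$, if every permitted target has probability at least $\pi$ in every member;*

*(c) $O\big(\frac{n+\ln(1/q)}{\gamma q}\big)$, always;*

*(d) $O_{\gamma,\epsilon}\big(\frac{1+\kappa_\epsilon}{q}\ln^2\frac{DT}\delta\big)$, for every $0<\epsilon\le\gamma/2$.*

*The constants in (a)–(c) are absolute.*

**Theorem 3.2.** *Suppose that $\mathcal F$ contains all bias vectors in a neighborhood of $p$, paired with one common reward CPD. Then $\mathrm{Rate}(T,1/10)\ge\kappa(p)/10$ for all large $T$.*

*Proof outline.* Appendix A has the full proofs. Part (a) is forward sampling. For (b), planting shrinks relative entropy from the unconditioned network by a factor $\gamma m$, and conditioning creates at most $\ln(1/\pi)$ of it. For (c), a batch of order $n/\gamma$ makes the chain forget its state with constant probability. For (d), we add flips one at a time and bound the information about the planted state that each one erases. Theorem 3.2 is a two-point test along the top eigenvector. $\square$

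**Discussion** By (1), each part of Theorem 3.1 is a lower bound for every adaptive targeting rule, including Unc_CCB, the algorithm of Subramanian & Ravindran (2022). If standard agents suffer regret $A/\sqrt T$ at every budget, then all agents suffer at least $A/\sqrt{T\cdot\mathrm{Rate}}-\delta$.

Part (a) covers the graph of their synthetic experiments, when its variables are binary. There, the saving in rounds is at most a constant times the inverse probability of the rarest parent assignment. For fixed $\gamma$ and $q$, part (b) says that on any graph a gain by a factor $g$ requires a subpopulation that is exponentially small in $g/\ln^2(T/\delta)$.

These results concern samples only. The simulators perform exact inference and may take exponential time.

## 4 EXAMPLES THAT ATTAIN THE BOUNDS

In this section the action and the auxiliary variables $Z_1,\dots,Z_N$ take values $\pm1$. Both constructions use the known reward CPD

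$$\mathbb E[Y\mid do(x),Z]=\tfrac12+\tfrac14x\bar Z,\qquad \bar Z=\tfrac1N\textstyle\sum_iZ_i. \tag{2}$$

Both violate (A1), so they show what relaxing that assumption makes possible.

### 4.1 A SINGLE FLAG

Let $Z_1,\dots,Z_n$ be independent roots with unknown means $u_i$. The only main context is $C=\mathbf 1\{Z_1=\dots=Z_n\}$, and its CPD is known. Given $T$, let the family be the box $|u_i|\le u_0$, where $u_0=\frac12(n\sqrt T)^{-1/3}$. Each mean varies freely, and we may take $\gamma=1/4$, $q=1$ and $\pi=4^{-n}$.

**Theorem 4.1.** *For $n>144$ and $T'\ge T\ge1$, this family satisfies*

$$R^{tar}_T\le\frac1{2n\sqrt T},\qquad R^{std}_{T'}\ge\frac1{24\sqrt{nT'}},\qquad\mathrm{Rate}(T,1/10)\ge\frac n{96}.$$

A standard agent thus needs at least $nT/144$ rounds to match the targeted regret bound. For constant $\gamma$ and $q$, Theorem 3.1(c) is tight up to a constant, and Theorem 3.1(b) is tight up to its factors of $\ln(T/\delta)$.

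### 4.2 A PHASE TRANSITION

The flag is deterministic and has $n$ parents. We now ask when noisy, local contexts can do the same job. Fix $\Delta\ge3$ and $0<\theta<1$. A *$(\Delta,\theta)$-network* has the following form.

- The auxiliary variables are roots with biases in $[1/4,3/4]$. Each has at most $\Delta$ main contexts as children.
- Each main context has at most two parents, all auxiliary. Its CPD entries lie in $[\frac{1-\theta}2,\frac{1+\theta}2]$.

We take $\mathcal U=\mathcal C$, so $n$ is the number of context variables. The reward CPD is either known or has at most $\Delta$ context parents.

**Theorem 4.2.** *The following hold, with constants depending only on $\Delta$ and $\theta$.*

*(a) If $(\Delta-1)\theta<1$, every family of $(\Delta,\theta)$-networks has $\mathrm{Rate}(T,\delta)=O(\ln^2(nT/\delta))$ for $\delta\le1/2$ and $T\ge\ln(4n/\delta)$.*

*(b) If $(\Delta-1)\theta>1$, then for infinitely many $n$ there is a one-parameter family of $(\Delta,\theta)$-networks such that, for all $T\ge1$,*

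$$R^{tar}_T=O\Big(\frac1{n\sqrt T}\Big),\qquad R^{std}_T=\Omega\Big(\frac1{\sqrt{nT}}\Big),\qquad\mathrm{Rate}(T,1/10)=\Omega(n).$$

Conditioning on the main contexts turns the auxiliary variables into an Ising model. Above the threshold, a suitable target creates long-range order, which plays the role of the flag. Appendix B proves both theorems.

## 5 CONCLUSION AND FUTURE DIRECTIONS

When unknown tables have bounded entries and no rare rows, a targeted intervention is worth at most about the logarithm of its subpopulation's rarity. That value is attained, even in sparse and noisy networks.

Three questions remain. We do not determine the rate at $(\Delta-1)\theta=1$. We do not know whether the factors of $\ln(T/\delta)$ in Theorem 3.1 are necessary. Finally, our bounds on the exchange rate allow every CPD to be unknown, but our regret separations use known ones. We do not know whether such a separation exists when all CPDs vary freely.

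## A APPENDIX: PROOFS OF THEOREMS 3.1 AND 3.2

We use Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. We also use the Chernoff bound: a binomial with mean $\lambda$ is at most $\lambda/2$ with probability at most $e^{-\lambda/8}$. Once a member $p$ and a target $c$ are fixed, we write $\mu=\mu_p$.

### A.1 REDUCTION TO COINS, AND PART (a)

**Lemma A.1.** *Suppose a simulator answers up to $T$ adaptively chosen targets using at most $F$ flips of each coin. Suppose its answers can be coupled with true conditional draws so that all agree with probability at least $1-\delta/3$. If $T\ge\ln(D/\delta)$, then $\mathrm{Rate}(T,\delta)=O((1+F/T)/q)$.*

*Proof.* First play $\lceil\max\{2F,8\ln(3D/\delta)\}/q\rceil$ standard rounds with any action. We may generate these rounds by drawing an infinite stack of flips for each coin in advance, and reading the next flip whenever the row is active. By (R2) and the Chernoff bound, the first $F$ flips of every stack are revealed, except with probability $\delta/3$.

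Now run the given agent, passing its standard rounds to the environment. When it targets $(x,c)$, obtain $z$ from the simulator. If the reward CPD is known, draw the reward from it. Otherwise, play $x$ in standard rounds until the context parents of $Y$ agree with $z$, and return that round's reward.

Each waiting round succeeds with conditional probability at least $q$. Hence $\lceil\max\{2T,8\ln(3/\delta)\}/q\rceil$ waiting rounds suffice in total, except with probability $\delta/3$. If any budget runs out, output a fixed policy. The three failure probabilities sum to at most $\delta$, and $\ln(3D/\delta)=O(T)$. $\square$

Suppose $\mathcal C^{tar}$ is ancestral. Then $\mu$ is the product of the auxiliary CPDs with the main contexts fixed to $c$. Sampling in topological order is exact and flips each coin at most once. Taking $F=T$ proves (a).

### A.2 THE PLANTING IDENTITY

Allow each row its own batch size $m_r\ge1$. Let $Q$ be the law of $\hat p$ without planting and $Q_z$ its law with $z$ planted. For a distribution $\nu$ on $\Omega_c$, put $Q_\nu=\sum_z\nu(z)Q_z$.

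We have
$$\binom{m-1}{j-1}p^{j-1}(1-p)^{m-j}=\binom mjp^j(1-p)^{m-j}\cdot\frac{j/m}{p}.$$
So planting a one in row $r$ multiplies its law by $\hat p_r/p_r$. Likewise, planting a zero multiplies it by $(1-\hat p_r)/(1-p_r)$. Multiplying over the active rows gives

$$Q_z(\hat p)=Q(\hat p)\frac{\mathbb P_{\hat p}(z)}{\mathbb P_p(z)},\qquad Q_\mu(\hat p)=Q(\hat p)\frac{\mathbb P_{\hat p}(c)}{\mathbb P_p(c)}. \tag{3}$$

In particular, $\mathbb E_Q\mathbb P_{\hat p}(z)=\mathbb P_p(z)$. Also, if $z\sim\mu$ is planted, its posterior given $\hat p$ is $\mu_{\hat p}$. The kernel $K$ of Algorithm 1 therefore satisfies $\mu K=\mu$. The step is well defined, because planting ensures $\mathbb P_{\hat p}(z)>0$.

Finally, $\nu K$ is the image of $Q_\nu$ under a kernel that does not depend on $\nu$. So the TV or KL distance between $\nu K$ and $\nu'K$ is at most that between $Q_\nu$ and $Q_{\nu'}$.

### A.3 PART (b)

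**Lemma A.2.** *With common batch size $m$, we have $\mathrm{KL}(Q_\nu\|Q)\le\mathrm{KL}(\nu\|\mathbb P_p)/(\gamma m)$.*

*Proof.* Order the context variables topologically. Let $\hat p_V$ collect the rows of $V$, and let $Q^V$ be its law under $Q$. These blocks are independent under $Q$. Under planting, the earlier blocks depend only on $z_{<V}$ and their own flips. The chain rule and convexity therefore give

$$\mathrm{KL}(Q_\nu\|Q)\le\sum_{V\in\mathcal U}\mathbb E_\nu\,\mathrm{KL}\big(\mathrm{Law}(\hat p_V\mid z_{<V})\,\|\,Q^V\big).$$

Given $z_{<V}$, the active row $r$ of $V$ is determined. Put $a=\nu(z_V=1\mid z_{<V})$. The conditional density of $\hat p_V$ relative to $Q^V$ is

$$a\frac{\hat p_r}{p_r}+(1-a)\frac{1-\hat p_r}{1-p_r}=1+\frac{(a-p_r)(\hat p_r-p_r)}{p_r(1-p_r)}.$$

The corresponding KL is at most the $\chi^2$ divergence, which is

$$\frac{(a-p_r)^2}{mp_r(1-p_r)}\le\frac{2(a-p_r)^2}{\gamma m}\le\frac{\mathrm{KL}(\mathrm{Ber}(a)\|\mathrm{Ber}(p_r))}{\gamma m}.$$

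Sum over $V$ and apply the chain rule for $\mathrm{KL}(\nu\|\mathbb P_p)$, in which the known CPDs contribute nonnegative terms. $\square$

Set $k=\lceil\log_2(6T/\delta)\rceil$ and $m=\lceil32(\ln(1/\pi)+3k)/\gamma\rceil$. Since $\mu\le\mathbb P_p/\pi$, Lemma A.2 and Pinsker's inequality show that

$$\nu\le e^{3k}\mu\quad\Longrightarrow\quad\mathrm{TV}(Q_\nu,Q)\le1/8. \tag{4}$$

**Starting state** Draw $k$ independent unplanted estimates and keep one that maximizes $\mathbb P_{\hat p}(c)$. Draw $z_0$ from its $\mu_{\hat p}$. If the maximum is zero, take any state of $\Omega_c$.

Call an estimate *poor* if $\mathbb P_{\hat p}(c)<\mathbb P_p(c)/4$. By (3), this has $Q_\mu$-probability at most $1/4$. By (4), it has $Q$-probability at most $3/8$. So the event $E$ that the kept estimate is not poor has probability at least $1-2^{-k}$. Summing over the $k$ candidates,

$$\Pr(z_0=z,\ E)\le k\,\mathbb E_Q\frac{4\,\mathbb P_{\hat p}(z)}{\mathbb P_p(c)}=4k\,\mu(z).$$

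The law $\nu_0$ of $z_0$ given $E$ therefore satisfies $\nu_0\le8k\mu$.

**Mixing** Run $k$ steps with fresh flips. Put $\nu_j=\nu_0K^j$ and $t_j=\mathrm{TV}(\nu_j,\mu)$. Stationarity implies that $\nu_j\le8k\mu$ and that $t_j$ is nonincreasing.

Suppose $t_j\ge2^{-k}$. Write $\nu_j-\mu=t_j(\nu_+-\nu_-)$, where $\nu_\pm$ are the normalized positive and negative parts. Both are at most $8k2^k\mu\le e^{3k}\mu$. By (4),

$$t_{j+1}=t_j\,\mathrm{TV}(\nu_+K,\nu_-K)\le t_j/4.$$

Hence $t_k\le2^{-k}$. Including the failure of $E$, each answer has error at most $2^{1-k}\le\delta/(3T)$. Use fresh flips for each target and apply Lemma A.1 with $F=2kmT$. $\square$

### A.4 PART (c)

Set $m=1+\lceil8(n+\ln(4D))/\gamma\rceil$. Call a batch *balanced* if every coin shows each face at least $n$ times among its last $m-1$ flips. By the Chernoff bound and a union bound over $2D$ faces, this has probability at least $1/2$.

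Fix a balanced batch. Define $W(z')$ by the product formula for $\mathbb P_p(z')$, replacing each unknown entry by the count of the corresponding face among those $m-1$ flips, divided by $m$. Whichever state is planted, each count grows by zero or one. The product has $n$ unknown factors, so

$$W(z')\le\mathbb P_{\hat p}(z')\le(1+1/n)^nW(z')\le eW(z').$$

Let $\bar W$ be $W$ normalized on $\Omega_c$, and let $\hat p(z)$ be the estimate with $z$ planted. Then $\mu_{\hat p(z)}\ge e^{-1}\bar W$ for every $z$.

From one batch, build a random map $\Phi:\Omega_c\to\Omega_c$ as follows.

- If the batch is balanced, then with probability $e^{-1}$ send all states to a single draw from $\bar W$. Call this a *reset*.
- If it is balanced and there is no reset, draw each $\Phi(z)$ from $(\mu_{\hat p(z)}-e^{-1}\bar W)/(1-e^{-1})$.
- If it is not balanced, draw each $\Phi(z)$ from $\mu_{\hat p(z)}$.

Then $\Phi(z)\sim K(z,\cdot)$, and a reset has probability at least $1/6$.

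Draw independent maps $\Phi_1,\Phi_2,\dots$ until the first reset $\Phi_J$, and output the constant value of $\Phi_1\circ\dots\circ\Phi_J$. For an independent $z\sim\mu$ and any fixed $j$, the state $\Phi_1\circ\dots\circ\Phi_j(z)$ has law $\mu$. It equals the output whenever $J\le j$. Letting $j\to\infty$ shows that the output has law exactly $\mu$.

By the Chernoff bound, $T$ answers need at most $\lceil6\max\{2T,8\ln(3/\delta)\}\rceil=O(T)$ maps, except with probability $\delta/3$. Apply Lemma A.1 with $F=O(mT)$. By (R2), each variable has at most $1/q$ rows, so $D\le n/q$. This gives (c). $\square$

### A.5 PART (d)

We also index networks by their log-odds $\omega_r=\ln\frac{p_r}{1-p_r}$. As a function of $\omega$, $\ln\mathbb P_\omega(z)$ has gradient $S(z)$ and a diagonal Hessian with entries in $[-1/4,0]$. Hence

$$\ln\frac{\mathbb P_{\omega+a}(z)}{\mathbb P_\omega(z)}\ge\langle a,S(z)\rangle-\frac{\|a\|^2}8. \tag{5}$$

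It also follows that $\Lambda(\omega)=\ln\mathbb P_\omega(c)$ satisfies $\nabla\Lambda=\mathbb E[S\mid c]$ and $\nabla^2\Lambda\preceq\mathrm{Cov}(S\mid c)$. Put $L=\kappa_\epsilon+1/\epsilon$.

**Lemma A.3.** *If $\|p'-p\|_\infty\le\epsilon/2$, then every distribution $\nu$ on $\Omega_c$ satisfies*

$$\|\mathbb E_\nu S^{p'}-\mathbb E_{\mu_{p'}}S^{p'}\|^2\le2L\,\mathrm{KL}(\nu\|\mu_{p'}).$$

*Proof.* Let $\omega$ be the log-odds of $p'$, and let $\tilde S=S^{p'}-\mathbb E_{\mu_{p'}}S^{p'}$. First suppose $\|a\|_\infty\le2\epsilon$. The logistic function is $\frac14$-Lipschitz, so the biases along the segment from $\omega$ to $\omega+a$ stay within $\epsilon$ of $p$. By (5) and Taylor's theorem,

$$\ln\mathbb E_{\mu_{p'}}e^{\langle a,\tilde S\rangle}\le\Lambda(\omega+a)-\Lambda(\omega)-\langle a,\nabla\Lambda(\omega)\rangle+\frac{\|a\|^2}8\le\Big(\kappa_\epsilon+\frac14\Big)\frac{\|a\|^2}2.$$

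For general $a$, separate the coordinates with $|a_r|>2\epsilon$. Since $|\tilde S_r|\le1$, each of them contributes at most $|a_r|\le a_r^2/(2\epsilon)$ to the exponent. The log moment generating function is thus at most $L\|a\|^2/2$ for every $a$.

The variational formula for KL now gives $\langle a,\mathbb E_\nu\tilde S\rangle\le\mathrm{KL}(\nu\|\mu_{p'})+L\|a\|^2/2$. Take $a=\mathbb E_\nu\tilde S/L$. $\square$

**Lemma A.4.** *If $m\ge1+32L(1+\ln D)/\gamma+8\epsilon^{-2}\ln(128D^2/\epsilon^2)$, then $\mathrm{KL}(Q_\nu\|Q_\mu)\le\frac12\mathrm{KL}(\nu\|\mu)$ for every $\nu$ on $\Omega_c$.*

*Proof.* For $M\ge m$ and $0\le i\le D$, define an observation $O_{M,i}=(A,\hat p)$. Here $A$ is a uniformly random set of $i$ rows. The planted estimate $\hat p$ uses $M+1$ flips for rows in $A$ and $M$ flips for the others.

Let $H_{M,i}$ be the KL divergence between the laws of $O_{M,i}$ under $z\sim\nu$ and under $z\sim\mu$. Let $\nu_O$ and $\mu_O$ be the corresponding posteriors of $z$. By (3), $\mu_O=\mu_{\hat p}$. With $f=\nu/\mu$, the likelihood ratio of the observation is $g=\mathbb E_{\mu_O}f$.

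We have $H_{m,0}=\mathrm{KL}(Q_\nu\|Q_\mu)$ and $H_{M,D}=H_{M+1,0}$. As $M\to\infty$, the ratio $g$ stays bounded and tends to 1 in probability, so $H_{M,0}\to0$. It remains to sum the differences $H_{M,i-1}-H_{M,i}$.

*Step 1: a bound on the posteriors.* Let $\varphi(t)=t\ln t-t+1\ge0$. Then
$$g\,\mathrm{KL}(\nu_O\|\mu_O)=\mathbb E_{\mu_O}\varphi(f)-\varphi(g)\le\mathbb E_{\mu_O}\varphi(f).$$
So any event $E$ determined by the observation satisfies

$$\mathbb E_\nu\big[\mathbf 1_E\,\mathrm{KL}(\nu_O\|\mu_O)\big]\le\mathbb E_\mu[\mathbf 1_E\,\varphi(f(z))]\le\max_z\Pr(E\mid z)\cdot\mathrm{KL}(\nu\|\mu). \tag{6}$$

*Step 2: removing one flip.* We obtain $O=O_{M,i}$ from $O_{M,i-1}$ by adding a random new row to $A$ and flipping its coin once more. This operation does not involve $z$. By the chain rule,
$$H_{M,i-1}-H_{M,i}=\mathbb E_\nu\Xi(O),$$
where $\Xi(O)$ is the KL divergence between the two conditional laws of $O_{M,i-1}$ given $O$.

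Given $O$ and $z$, the added row $r$ is uniform on $A$. The flips of that row that were not overwritten are exchangeable. The added flip is therefore a one with probability

$$\hat p_r-S_r^{\hat p}(z)/M. \tag{7}$$

This rule does not depend on the prior of $z$. By data processing, $\Xi(O)\le\mathrm{KL}(\nu_O\|\mu_O)$ always.

*Step 3: good observations.* Call $O$ *good* if $\|\hat p-p\|_\infty\le\epsilon/2$. Since $1/M\le\epsilon/4$ and $\epsilon\le\gamma/2$, the probabilities (7) then lie in $[\gamma/2,1-\gamma/2]$. Use $\mathrm{KL}(\mathrm{Ber}(a)\|\mathrm{Ber}(b))\le(a-b)^2/(b(1-b))$, followed by Lemma A.3:

$$\Xi(O)\le\frac4{i\gamma M^2}\|\mathbb E_{\nu_O}S^{\hat p}-\mathbb E_{\mu_O}S^{\hat p}\|^2\le\frac{8L}{i\gamma M^2}\mathrm{KL}(\nu_O\|\mu_O).$$

*Step 4: summing.* Planting moves each $\hat p_r$ by at most $1/M\le\epsilon/4$. By Hoeffding's inequality, given any $z$, the observation fails to be good with probability at most $2De^{-M\epsilon^2/8}$. Apply (6) to the good event and to its complement. The ratio of $H_{m,0}$ to $\mathrm{KL}(\nu\|\mu)$ is then at most

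$$\sum_{M\ge m}\sum_{i=1}^D\Big(\frac{8L}{i\gamma M^2}+2De^{-M\epsilon^2/8}\Big)\le\frac{8L(1+\ln D)}{\gamma(m-1)}+\frac{32D^2}{\epsilon^2}e^{-m\epsilon^2/8}\le\frac12.\qquad\square$$

To prove (d), start the chain from the conditional law in which all unknown coins are fair. Its density relative to $\mu$ is at most $((1-\gamma)/\gamma)^n$, so its KL from $\mu$ is at most $n\ln(1/\gamma)$.

By Lemma A.4, each step halves the KL, with $m=O_{\gamma,\epsilon}((1+\kappa_\epsilon)\ln(2D))$. Since $n\le D$, after $O_\gamma(\ln(DT/\delta))$ steps the TV error is at most $\delta/(3T)$. Lemma A.1 completes the proof. $\square$

### A.6 PROOF OF THEOREM 3.2

We may assume $\kappa=\kappa(p)>0$. Let the target $c$ and the unit eigenvector $a$ attain it, and put $G=\langle a,S^p\rangle$. Let $\omega$ be the log-odds of $p$ and $t=4/\sqrt{\kappa T}$. For large $T$, the networks $\omega\pm ta$ belong to $\mathcal F$.

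The derivative of $\mathbb E_{\omega+sa}[G\mid c]$ at $s=0$ is $\mathrm{Var}_\mu G=\kappa$. In the two networks, $G$ therefore has conditional mean $\mathbb E_\mu G\pm(1+o(1))t\kappa$ and conditional variance $(1+o(1))\kappa$.

Let an agent target $c$ in all $T$ rounds. It outputs one of two constant policies, according to whether the average of $G$ exceeds $\mathbb E_\mu G$. By Chebyshev's inequality, it misidentifies the sign with probability at most $(1+o(1))/16\le0.07$.

A standard agent that imitates it within $1/10$ errs with probability at most $0.17$. Its two transcript laws thus have $\mathrm{TV}\ge0.66$, and so $\mathrm{KL}\ge0.87$.

Under the unconditioned network the score has mean zero. So (5) bounds the KL contributed by one standard round by $\|2ta\|^2/8=8/(\kappa T)$. Actions and rewards contribute nothing, because their conditional laws are the same in both networks. The imitator therefore needs at least $0.87\kappa T/8\ge\kappa T/10$ rounds. $\square$

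## B APPENDIX: PROOFS OF THEOREMS 4.1 AND 4.2

### B.1 TWO LEMMAS

Under (2), put $w(c)=\mathbb E[\bar Z\,\mathbf 1\{\mathcal C^{tar}=c\}]$. Then

$$\mathrm{Regret}(\phi)=\tfrac12\sum_c\max\{0,-\phi(c)w(c)\}. \tag{8}$$

**Lemma B.1.** *Let $\lambda$ be a symmetric, finitely supported law with second moment $\tau^2>0$. Let $G_1,\dots,G_T$ be independent, with law proportional to $e^{sg}\lambda(g)$. Then $\eta=\Pr(s\sum_tG_t\le0)$ satisfies*

$$\eta\le\frac1{1+T\tau^2s^2/2}\qquad\text{and}\qquad|s|\,\eta\le\frac1{\tau\sqrt{2T}}.$$

*Proof.* By Markov's inequality and symmetry,
$$\eta\le(\mathbb Ee^{-sG_1})^T=(\mathbb E_\lambda\cosh sG)^{-T}\le(1+\tau^2s^2/2)^{-T}.$$
Bernoulli's inequality gives the first bound. The second follows from $1+y^2\ge2|y|$. $\square$

Call a model *symmetric with field $h$* if the $N$ variables $Z_i$ are independent with $\mathbb P(Z_i=\pm1)\propto e^{\pm h}$, and the law of the main contexts given $Z$ is fixed and invariant under $Z\mapsto-Z$.

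The *sign agent* for $c$ targets $c$ in every round. It outputs the constant policy given by the sign of the sum of all the $Z_i$ it has seen, breaking ties arbitrarily. Put $\tau^2=\mathbb E_{h=0}[(\sum_iZ_i)^2\mid c]$. In a symmetric model, Lemma B.1 applies to this agent with $G=\sum_iZ_i$ and $s=h$.

**Lemma B.2.** *Consider symmetric models with reward (2).*

*(i) The sign agent has expected regret at most $1/(2\tau\sqrt{2T})$, for every $h$.*

*(ii) If $\mathcal F$ contains the fields $\pm1/(4\sqrt{NT'})$, then $R^{std}_{T'}\ge1/(24\sqrt{NT'})$.*

*(iii) If $\mathcal F$ contains these fields for $T'=\lfloor\tau^2T/(96N)\rfloor\ge1$, then $\mathrm{Rate}(T,1/10)\ge\tau^2/(96N)$.*

*Proof.* By symmetry, $w_h(c)$ is a positive multiple of $\mathbb E_0[\bar Z\sinh(hN\bar Z)\,\mathbb P(c\mid Z)]$, so it has the sign of $h$. Also $w_{-h}=-w_h$ and $\sum_cw_h(c)=\tanh h$.

By (8), a constant policy has regret zero if its sign is right, and $\frac12\tanh|h|$ otherwise. Lemma B.1 gives (i).

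Now let $h=1/(4\sqrt{NT'})$. The KL between a standard agent's transcripts under $h$ and $-h$ is at most $NT'\cdot2h\tanh h\le1/8$. Their TV distance is thus at most $1/4$. By (8), the regrets of any policy under $h$ and $-h$ sum to $\frac12\tanh h$. One of the two expected regrets is therefore at least $\frac3{16}\tanh h$. Since $\tanh h\ge0.97h$ for $h\le1/4$, (ii) follows.

For (iii), the choice of $T'$ gives $T\tau^2h^2/2\ge3$. The sign agent then errs with probability at most $1/4$, so its output laws under $\pm h$ are at TV distance at least $1/2$. Those of an imitator are at distance at least $3/10$. This exceeds $1/4$, so $T'$ standard rounds are too few. $\square$

### B.2 PROOF OF THEOREM 4.1

When all the $u_i$ are equal, the model is symmetric with $N=n$, and the target $C=1$ has $\tau=n$. For $T'\ge T$, the fields $\pm1/(4\sqrt{nT'})$ give means inside the box. Also $\lfloor nT/96\rfloor\ge T$. Parts (ii) and (iii) of Lemma B.2 give the two lower bounds.

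The upper bound must hold on the whole box. Put $s=\sum_i\operatorname{artanh}u_i$. Given $C=1$, the common value of the $Z_i$ is $\pm1$ with probability proportional to $e^{\pm s}$.

Since $\mathbb P(C=1)\le2(3/4)^n\le1/n$, we have
$$w(1)=\mathbb P(C=1)\tanh s=\beta s/n\quad\text{for some }\beta\in[0,1].$$
Since $w(0)+w(1)=\frac1n\sum_iu_i$, we get $w(0)=(1-\beta)s/n+\xi$, where
$$|\xi|\le\operatorname{artanh}u_0-u_0\le u_0^3/2.$$

By (8), the constant policy $x$ has regret at most $\frac{|s|}{2n}\mathbf 1\{xs<0\}+|\xi|/2$. Apply Lemma B.1 with $G=Z_1$ and $\tau=1$. The sign agent's expected regret is at most

$$\frac1{2n\sqrt{2T}}+\frac1{32n\sqrt T}\le\frac1{2n\sqrt T}.\qquad\square$$

### B.3 PROOF OF THEOREM 4.2(a)

The assumptions hold with $\gamma=\min\{1/4,(1-\theta)/2\}$ and $q=\gamma^\Delta$, and we have $D\le4n$. Choose $0<\epsilon\le\gamma/2$ such that $\theta'=\theta+2\epsilon$ satisfies $(\Delta-1)\theta'<1$. Put $B=1/(1-(\Delta-1)\theta')$. By Theorem 3.1(d), it suffices to show that $\kappa_\epsilon\le12(\Delta+1)B$.

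Fix biases within $\epsilon$ of a member, and fix a target. A main context with parents $Z_i,Z_j$ contributes a positive factor to the conditional law. This factor is proportional to $\exp(Jz_iz_j+az_i+bz_j)$ for some $J,a,b$. Here $4J$ is the log cross-ratio of four numbers in $[\frac{1-\theta'}2,\frac{1+\theta'}2]$, so $\tanh|J|\le\theta'$.

The conditional law of $Z$ is therefore an Ising model on a multigraph of maximum degree $\Delta$, with $\tanh|J_e|\le\theta'$ on every edge and arbitrary fields.

*Claim.* In any such model, the laws given $Z_i=1$ and given $Z_i=-1$ admit a coupling with expected Hamming distance at most $1+\deg(i)\theta'B$.

We use induction on the number of vertices. The case of one vertex is trivial. Given $Z_i=\pm1$, the other spins form an Ising model in which each edge $e=ij$ adds the field $\pm J_e$ at $j$. Change these signs one edge at a time.

Two consecutive models differ only in the field at one vertex $j$, so they have the same conditional laws given $Z_j$. For some real $y$, their marginals at $j$ differ by
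$$\tfrac12|\tanh(y+J_e)-\tanh(y-J_e)|\le\tanh|J_e|\le\theta'.$$
Once $i$ is removed, $j$ has degree at most $\Delta-1$. By induction, the two models have a coupling with expected distance at most $\theta'(1+(\Delta-1)\theta'B)=\theta'B$. Summing over the edges at $i$, and counting $i$ itself, proves the claim. Its bound is at most $3B$.

Now fix a row $r$, and let $g=\sum_{r'}\sigma_{r'}S_{r'}$ with arbitrary signs $\sigma_{r'}$. Each CPD contributes a term in $[-1,1]$ to $g$, and each spin occurs in at most $\Delta+1$ CPDs. So $g$ is $2(\Delta+1)$-Lipschitz in Hamming distance.

The score $S_r$ depends on at most two spins. Conditioning on one spin leaves a model of the same type. Applying the claim twice, the conditional mean of $g$ given those spins varies by at most $12(\Delta+1)B$.

Since $S_r$ ranges over an interval of length at most one, $|\mathrm{Cov}(S_r,g)|\le12(\Delta+1)B$. Choosing the signs suitably bounds every absolute row sum of $\mathrm{Cov}(S)$ by this number. The same number then bounds its largest eigenvalue. $\square$

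### B.4 PROOF OF THEOREM 4.2(b)

We use three published facts.

1. For $\Delta\ge3$ there are sequences of $\Delta$-regular expanders whose girth tends to infinity. Indeed, a random regular graph expands with probability tending to one, and exceeds any fixed girth with probability bounded away from zero (Bollobás, 1980; 1988).
2. On such a sequence, keep each edge independently with probability $\theta>1/(\Delta-1)$. For some $b>0$, with probability tending to one, some component contains at least a fraction $b$ of the vertices (Alon et al., 2004, Theorem 3.2).
3. Under the law proportional to $\prod_{ij}(1+\theta z_iz_j)$, the correlation $\mathbb E[Z_iZ_j]$ is the probability that $i$ and $j$ are connected in the random-cluster model with edge parameter $\rho=2\theta/(1+\theta)$ and cluster weight 2. That model stochastically dominates independent percolation with parameter $\rho/(2-\rho)=\theta$ (Grimmett, 2006, Chapters 1 and 3).

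Take a graph with $N$ vertices from such a sequence. Put an auxiliary root $Z_i$ at each vertex, all with a common field $h\in[-1/2,1/2]$. Put a main context $C_{ij}$ on each edge, with

$$\mathbb P(C_{ij}=1\mid Z)=(1+\theta Z_iZ_j)/2.$$

Use the reward (2). As $h$ varies, this is a family of symmetric $(\Delta,\theta)$-networks with $n=(1+\Delta/2)N$.

Target the context in which every $C_{ij}=1$. At $h=0$, the conditional law of $Z$ is the one in fact 3. Hence $\tau^2=\sum_{i,j}\mathbb E[Z_iZ_j]$ is at least the expected sum of squared component sizes in percolation with parameter $\theta$. By fact 2, $\tau^2\ge b^2N^2/2$ for large $N$.

For large $N$ we also have $\lfloor\tau^2T/(96N)\rfloor\ge1$ for every $T\ge1$. All the fields required by Lemma B.2 lie in $[-1/2,1/2]$. Its three parts give the three claims. $\square$
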